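# The Largest Local Speedup of COSEM-ML over EM-ML in Emission Tomography Is of Order log² N

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much ordered subsets can accelerate the incremental EM algorithm COSEM-ML near a positive, nondegenerate maximum likelihood solution, when the subsets are visited in a fixed cyclic order. Let $\tau_{\rm EM}$ and $\tau_\infty$ be the relaxation times (reciprocal spectral gaps) of EM-ML and COSEM-ML on the same problem. With $N$ voxels and $L$ subsets, we prove that
$$\sqrt{\tau_{\rm EM}}\le \sqrt{\tfrac{2L}{L+1}\,\tau_\infty}+9\log(9N).$$
For $L\ge3$, neither the factor $2L/(L+1)$ nor the order of the logarithmic term can be improved. In particular, we construct problems with three subsets on which $\tau_\infty$ is bounded by an absolute constant while $\tau_{\rm EM}$ grows like $\log^2N$. For the linearized iteration followed over $k$ passes, the largest speedup is of order $\log^2\min(N,k)$, uniformly in $L\ge3$. With two subsets it is at most $4/3$.

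**Index Terms**

Emission tomography, incremental EM, ordered subsets, convergence rate, lower bounds.

## I. INTRODUCTION

The cost of maximum likelihood (ML) reconstruction in emission tomography is governed by the number of passes through the data. Ordered subsets methods reduce this number by updating the image several times per pass. For OSEM [2], the early gain is roughly the number $L$ of subsets, but convergence is lost.

The COSEM-ML algorithm of Hsiao et al. [1], derived independently in [3], is an incremental EM algorithm [4] that uses subsets without a relaxation schedule. The simulations in [1] show that its speed improves only modestly once $L$ exceeds four. The authors also report that a better choice of $L$ does not close the gap to relaxed methods. This raises the question of how much COSEM-ML can gain over EM-ML under the most favorable circumstances.

Neal and Hinton [4] observed a gain of about two in a mixture problem. Ahn et al. [5] generalized incremental EM to other surrogates and examined local rates. Complexity guarantees are available for randomized incremental EM [6], [7], and the related cyclic method DIAG has a better worst-case contraction factor than gradient descent [8]. To our knowledge, none of these works bounds the gain of COSEM-ML on every problem, or exhibits an unbounded gain.

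We do both, for the local rate at a positive, nondegenerate solution and a fixed cyclic order. For fixed $N$, the speedup is at most $2L/(L+1)+o(1)$ as EM-ML becomes slow. Nevertheless, two is not a universal limit. Three subsets can give a speedup of order $\log^2N$, and no number of subsets gives a larger order.

Section II fixes notation and Section III linearizes the algorithm. Section IV proves the speed limit, and Section V treats two subsets. The matching examples are constructed in Section VI. Section VII discusses scope and related ideas.

## II. STATEMENT OF THE PROBLEM

The object $f$ has $N$ voxels. The system matrix $H\ge0$ has no zero row or column, the counts $g_i$ are nonnegative integers, and $D_j=\sum_iH_{ij}$. The ML objective is
$$\sum_i\big[(Hf)_i-g_i\log (Hf)_i\big].$$
We call the problem *regular* if this objective has a minimizer $\hat f>0$ at which its Hessian is positive definite.

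Partition the bins into subsets $S_1,\dots,S_L$, and put
$$\phi_l(f)_j=\frac{f_j}{D_j}\sum_{i\in S_l}\frac{g_iH_{ij}}{(Hf)_i}.$$
EM-ML is the iteration $f\leftarrow\sum_l\phi_l(f)$. COSEM-ML uses its complete data only through the images $s_{lj}=D_j^{-1}\sum_{i\in S_l}C_{ij}$. Its current estimate is $\sum_ls_l$, and one outer iteration performs
$$s_l\leftarrow\phi_l(s_1+\dots+s_L),\qquad l=1,\dots,L. \tag{1}$$

The local convergence factor of either iteration is the spectral radius $\rho$ of its Jacobian at the solution [9, Sec. 10.1]. We call $1/(1-\rho)$ the *relaxation time*. It differs by at most one from $1/\log(1/\rho)$, the asymptotic number of passes that reduce the error by a factor $e$. We write $\tau_{\rm EM}$ for EM-ML and $\tau_\infty$ for COSEM-ML, and we set
$$\theta_L=\frac{2L}{L+1}.$$
Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

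## III. THE LINEARIZED COSEM-ML ITERATION

### A. The subset matrices

Scale the error in voxel $j$ by $(D_j/\hat f_j)^{1/2}$. Differentiation shows that the Jacobian of $\phi_l$ at $\hat f$ is then
$$A_l=b_l-Q_l,\qquad Q_l=P_l^TP_l,$$
where $b_l$ is diagonal and
$$(b_l)_{jj}=\frac1{D_j}\sum_{i\in S_l}\frac{g_iH_{ij}}{(H\hat f)_i},\qquad (P_l)_{ij}=\frac{\sqrt{g_i}\,H_{ij}}{(H\hat f)_i}\sqrt{\frac{\hat f_j}{D_j}}\quad(i\in S_l). \tag{2}$$
The Cauchy–Schwarz inequality, stationarity of $\hat f$, and regularity give, respectively,
$$0\preceq Q_l\preceq b_l,\qquad \sum_lb_l=I,\qquad Q:=\sum_lQ_l\succ0. \tag{3}$$
Here $Q$ is the scaled Hessian. The Jacobian of EM-ML is $A=\sum_lA_l=I-Q$, so $\tau_{\rm EM}=\|Q^{-1}\|$.

### B. Energy coordinates

The linearization of (1) is $y_l\leftarrow A_l\sum_my_m$. After one pass, every state has the form $y_l=A_l^{1/2}x_l$. We therefore use the update $x_l\leftarrow A_l^{1/2}\sum_mA_m^{1/2}x_m$, whose outer iteration has the same nonzero eigenvalues. Define
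$$U=[A_1^{1/2},\dots,A_L^{1/2}],\qquad G=U^TU=G_-+G_0+G_-^T,$$
$$K=G_-^T-G_-,\qquad E=I-G.$$
Here $G_0$ is block diagonal and $G_-$ is strictly block lower triangular. Since $UU^T=A$, we have $0\prec E\preceq I$.

In the coordinates $E^{1/2}x$, one outer iteration is
$$M=E^{1/2}(I-G_-)^{-1}(G_0+G_-^T)E^{-1/2}.$$
The matrix $I-M$ is invertible, and
$$T:=(I-M)^{-1}(I+M)=T_h+T_s, \tag{4}$$
$$T_h=E^{-1/2}(I+G_0)E^{-1/2}\succeq I,\qquad T_s=E^{-1/2}KE^{-1/2}=-T_s^T.$$
Since $M=(T-I)(T+I)^{-1}$ and $T_h\succ0$, we have $\|M\|<1$.

We also define the average relaxation time over $k$ passes,
$$\tau_k=\big(1-\|M^k\|^{1/k}\big)^{-1}.$$
Then $\tau_k\ge\tau_\infty$ and $\tau_k\to\tau_\infty$. The reason for this choice of norm is that $\frac12x^TEx$ is the second-order term of the complete data energy of [1].

### C. The characteristic equation

Let $\mu\ne0,1$ and $w=1/\mu-1$. Then $\mu$ is an eigenvalue of $M$ exactly when
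$$F(w)=\frac{(1+w)(I-wA_L)\cdots(I-wA_1)-I}{w} \tag{5}$$
is singular.

To see this, take an eigenvector $y$, and let $u_l$ be the image error before subiteration $l$. Then $\mu y_l=A_lu_l$, so $u_{l+1}=u_l+(\mu-1)y_l=(I-wA_l)u_l$. Also $u_{L+1}=\mu u_1$, and $u_1\ne0$ because $y\neq0$. Conversely, a null vector $u_1$ of $F(w)$ defines $u_l$ and $y_l$ by these formulas, and telescoping gives $\sum_ly_l=u_1$.

The corresponding eigenvalue of $T$ is $1+2/w$. Since $T_h\succeq I$, we get $\operatorname{Re}w\ge0$, and hence
$$|\mu|\le(1+|w|^2)^{-1/2}. \tag{6}$$

## IV. SPEED LIMIT FOR ANY NUMBER OF SUBSETS

**Theorem 1.** *For every regular problem, every partition into $L$ subsets, and every $1\le k\le\infty$,*
$$\sqrt{\tau_{\rm EM}}\le\sqrt{\theta_L\tau_k}+9\log\big(9\min(N,k)\big). \tag{7}$$

We show that $T_h$ has an eigenvalue of order $\tau_{\rm EM}$, whereas $T_s$ has norm $O(\sqrt{\tau_{\rm EM}})$. We then bound how far $T_s$ can move the edge of the spectrum.

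### A. The symmetric part

Let $v$ be a unit eigenvector of $G$ for its largest eigenvalue $1-1/\tau_{\rm EM}$. Cauchy–Schwarz gives $G\preceq LG_0$. Therefore
$$\lambda_{\max}(T_h)\ge v^TT_hv=\tau_{\rm EM}(1+v^TG_0v)\ge\tau_{\rm EM}+\frac{\tau_{\rm EM}-1}L. \tag{8}$$

### B. The skew part

This step uses the fact that the $b_l$ are diagonal. Suppose that $0\preceq X_l\preceq b_l$ and $y_l=X_l^{1/2}x_l$. For a unit vector $u$ and diagonal sign matrices $\sigma_l$,
$$\sum_ly_l^T\sigma_lu\le\sum_l\|x_l\|(u^Tb_lu)^{1/2}\le\|x\|.$$
Maximizing over $u$ and the signs gives $\sum_j(\sum_l|y_{lj}|)^2\le\|x\|^2$. For two such families we obtain
$$\Big|\sum_{l,m}\operatorname{sgn}(m-l)\,y_l^Ty_m'\Big|\le\|x\|\,\|x'\|. \tag{9}$$
Taking $X_l=X_l'=A_l$ shows that $\|K\|\le1$. Also $\|K\|_F\le\|G\|_F=\|A\|_F\le\sqrt N$.

Next, $A_lA_m=b_lb_m-b_lQ_m-Q_lA_m$. The $b_l$ commute, so
$$UKU^T=-\sum_{l,m}\operatorname{sgn}(m-l)\,(b_lQ_m+Q_lA_m).$$
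Applying (9) to each of the two sums gives
$$|u^TUKU^Tu'|\le\|u\|\,\|Q^{1/2}u'\|+\|Q^{1/2}u\|\,\|u'\|. \tag{10}$$

Put $\Xi=[\,I,\ U^TQ^{-1/2}\,]$. Then $\Xi\Xi^T=E^{-1}$, so $T_s$ and $\Xi^TK\Xi$ have the same nonzero singular values. With $t=\sqrt{\tau_{\rm EM}}\geq1$, the four blocks of $\Xi^TK\Xi$ have norms at most $1,t,t,2t$, the last by (10). The first block is $K$, and the others have rank at most $N$. Since $1+6t^2\le9t^2$,
$$\|T_s\|\le\sigma,\qquad\|T_s\|_F\le\sigma\sqrt N,\qquad\text{where }\sigma=3\sqrt{\tau_{\rm EM}}. \tag{11}$$

### C. A resolvent bound

Put $q=\min(N,k)$ and $x_0=2\tau_k+1+2\sigma$. We claim that
$$\|(\zeta-T)^{-1}\|\le\frac{e^{q}}{2\sigma}\qquad\text{for }\operatorname{Re}\zeta\ge x_0. \tag{12}$$

We first obtain the exponent $N$. Write the complex Schur form of $T$ as $\Delta+V$, with $\Delta$ diagonal and $V$ strictly upper triangular. Comparing off-diagonal entries gives $\|V\|_F^2\le2\|T_s\|_F^2$. The eigenvalues of $T$ have modulus at most $2\tau_\infty-1$, so $\|(\zeta-\Delta)^{-1}\|\le1/(2\sigma)$. Thus $V'=(\zeta-\Delta)^{-1}V$ satisfies $\|V'\|_F^2\le N/2$.

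Let $\alpha_i$ be the squared singular values of $I-V'$. Since $\det(I-V')=1$ and $\operatorname{tr}V'=0$,
$$\sum_i(\alpha_i-1-\log\alpha_i)=\|V'\|_F^2 .$$
Every summand is nonnegative, so $-\log\alpha_i\le1+N/2$. Hence $\|(I-V')^{-1}\|\le e^{1/2+N/4}\le e^N$, as required.

We next obtain the exponent $k$, for $k<\infty$. Put $\tau=\max(\tau_k,2)$ and $\rho=1-1/\tau\geq1/2$. Since $M$ is a contraction, $\|M^r\|\le\rho^{r-k}\le2^k\rho^r$ for every $r\geq0$. Let $\mu=(\zeta-1)/(\zeta+1)$ and $d=|\zeta+1|\ge2\tau+2\sigma$. Then $|\mu|-\rho\ge(d-2\tau)/(d\tau)$. From
$$(\zeta-T)^{-1}=\frac{I+(1-\mu)(\mu-M)^{-1}}{\zeta+1}$$
and the Neumann series, we get
$$\|(\zeta-T)^{-1}\|\le\frac1d\Big(1+\frac{2^{k+1}\tau}{d-2\tau}\Big)\le\frac{2^k}{d-2\tau}\le\frac{e^k}{2\sigma}.$$
This proves (12).

### D. The maximum principle

The function $\psi(\zeta)=\log(2\sigma\|(\zeta-T)^{-1}\|)$ is subharmonic on the half-strip $\operatorname{Re}\zeta\ge x_0$, $|\operatorname{Im}\zeta|\le3\sigma$. It is at most $q$ on the left edge and tends to $-\infty$ at infinity. It is at most zero on the horizontal edges, because the numerical range of $T$ lies in $|\operatorname{Im}\zeta|\le\sigma$. Comparison with a harmonic function gives
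$$\psi(\zeta)\le2q\exp\Big(-\frac{\pi(\operatorname{Re}\zeta-x_0)}{9\sigma}\Big)\cos\frac{\pi\operatorname{Im}\zeta}{9\sigma}. \tag{13}$$

Suppose that $\zeta=\lambda_{\max}(T_h)$ exceeds $x_0$. A corresponding unit eigenvector $x$ satisfies $\|(\zeta-T)x\|\le\sigma$, so $\psi(\zeta)\ge\log2$. Then (13) gives $\zeta\le x_0+3\sigma\log(3q)$. Since $\sigma\ge3$, in all cases
$$\lambda_{\max}(T_h)\le2\tau_k-1+3\sigma\log(9q).$$
Together with (8), this yields
$$\tau_{\rm EM}\le\theta_L\tau_k+9\sqrt{\tau_{\rm EM}}\,\log(9q).$$
Solving this quadratic inequality for $\sqrt{\tau_{\rm EM}}$ gives (7). ∎

## V. SPEED LIMIT FOR TWO SUBSETS

**Theorem 2.** *For every regular problem with two subsets, $\tau_{\rm EM}\le\frac43\tau_\infty$.*

Let $\lambda=\|A\|$, with unit eigenvector $u$. We may assume that $\lambda>0$. Put $a=\max_l\|A_l\|$. For $0<w\le1/a$, the product $(I-wA_2)(I-wA_1)$ of semidefinite matrices has nonnegative eigenvalues. Let $m(w)$ be the smallest. It is continuous, and $m(1/a)=0$. For small $w>0$,
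$$m(w)\ge1-\lambda w-w^2>\frac1{1+w}.$$

For $w<1/a$, we have $I-wA_2\succeq m(w)(I-wA_1)^{-1}$. Evaluate this at $u$, and use $u^TX^{-1}u\ge1/(u^TXu)$ for $X\succ0$. The result is
$$m(w)\le(1-wu^TA_1u)(1-wu^TA_2u)\le(1-w\lambda/2)^2.$$
Let $\xi\in(0,1)$ solve $2\xi^2=\lambda(1+\xi)$. At $w_*=\xi^{-2}-1$, the right side equals $\xi^2=1/(1+w_*)$. By continuity, $m(w)=1/(1+w)$ for some $0<w\le\min(w_*,1/a)$.

By (5), $M$ has a real eigenvalue at least $\xi^2$. Therefore
$$\frac{\tau_{\rm EM}}{\tau_\infty}\le\frac{1-\xi^2}{1-\lambda}=\frac{(1+\xi)^2}{1+2\xi}\le\frac43 .\qquad∎$$

## VI. PROBLEMS THAT ATTAIN THE LIMIT

**Theorem 3.** *Let $L\ge3$.*

*(a) For each $0<\theta<\theta_L$ there are $c,\tau_*>0$, depending only on $L$ and $\theta$, with the following property. For all $N\ge16$ and $\tau\ge\tau_*$, some regular problem with $N$ voxels, $L$ subsets and integer data $g=H\hat f$ has*
$$\tau_\infty=\tau,\qquad\sqrt{\tau_{\rm EM}}\ge\sqrt{\theta\tau}+c\log N. \tag{14}$$

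*(b) There are $c',C'>0$, depending only on $L$, such that for all $N\ge16$ some regular problem with $N$ voxels, integer data $g=H\hat f$ and exactly balanced subsets, $\sum_{i\in S_l}H_{ij}=1/L$, has $\tau_\infty\le C'$ and $\tau_{\rm EM}\ge c'\log N$.*

The idea is to make all the slow eigenvalues of COSEM-ML coincide, although those of EM-ML are widely spread.

### A. A nilpotent matrix

Given positive weights $p_j$, let $\|X\|_p$ be the least $c$ such that $|X|p\le cp$ and $|X|^Tp\le cp$. Absolute values and these inequalities are entrywise. This norm is submultiplicative and invariant under transposition. It dominates $\|X\|$ by the Schur test, and equals $\|X\|$ for diagonal $X$. For block matrices we repeat the weights in each block.

**Lemma.** *For every $n\ge2$ there are real $2n\times2n$ matrices $\Lambda$ and $B_0$, and weights $p_j$ with rational squares, such that:*

- *$\Lambda$ is diagonal and nonnegative, with largest entry $\log(2n)$;*
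- *$\|B_0\|_p\le50$;*
- *$\Lambda+B_0$ is nilpotent.*

The proof is in the Appendix. We need the weighted norm because a bound on the spectral norm would not allow the following passage to a nonnegative $H$.

### B. From signed matrices to a system matrix

Let $b_l\succeq I/(2L)$ be rational diagonal matrices with sum $I$. Let $P_l$ be any real square matrices of the same size with
$$\|P_l\|_p\le\frac1{16L}. \tag{15}$$
We realize $b_l-P_l^TP_l$ as a direct summand of the Jacobian of a tomography problem. Put
$$N_l=|P_l|+|P_l|^T,\qquad\Pi_l=b_l+N_l-\operatorname{diag}\big((N_lp)_j/p_j\big),\qquad R_l=b_l^{-1/2}\Pi_l.$$
By (15), $R_l\ge\Pi_l\ge|P_l|$ entrywise, and $\Pi_l\succeq I/(4L)$. Also $\Pi_lp=b_lp$, which gives
$$R_lp=b_l^{1/2}p,\qquad R_l^Tb_l^{1/2}p=b_lp. \tag{16}$$

Use voxels $(j,\pm)$ and, in subset $l$, bins $(l,j,\pm)$. Choose $\Gamma>0$ so that all counts below are integers, and set
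$$\hat f_{(j,\pm)}=\Gamma p_j^2,\qquad g_{(l,j,\pm)}=\Gamma(b_l)_{jj}p_j^2,\qquad\mathbf P_l=\frac12\begin{pmatrix}R_l+P_l&R_l-P_l\\R_l-P_l&R_l+P_l\end{pmatrix}\ge0.$$
For a bin $i\in S_l$ and a voxel $j$, let $H_{ij}=(g_i/\hat f_j)^{1/2}(\mathbf P_l)_{ij}$.

By (16), $H\hat f=g$ and the subset sensitivities are the entries of $b_l$. Thus $D_j=1$, the image $\hat f$ is an ML solution, and the second matrix in (2) is $\mathbf P_l$. Splitting vectors into odd and even parts under the exchange of $+$ and $-$ gives
$$A_l\cong(b_l-P_l^TP_l)\oplus(b_l-R_l^TR_l).$$
On the even part, $Q\succeq\sum_l\Pi_l^2\succeq I/(16L)$. Since $F(w)=Q+O(w)$, the even part of $F$ is invertible in a disk about zero whose radius depends only on $L$.

### C. Slow and fast components

Let $n=\lfloor N/8\rfloor$. All blocks below have size $2n$, so Section VI-B produces $8n$ voxels. Each remaining voxel receives a bin of its own with a positive count. This only adds zero direct summands to the $A_l$ and to $M$. Note that $\log(2n)\ge\frac13\log N$.

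Fix a rational $\delta\in[0,1/(2L)]$. Let $\delta_1=\delta$, $\delta_2=-\delta$, and $\delta_l=0$ for $l\ge3$. Put
$$\gamma=\frac1{100L},\qquad h=\frac12\Big(1+\frac1L+2\delta^2\Big)<1,\qquad O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$
We shall choose a positive diagonal matrix $Y$, with inverse $\eta$, and matrices $X_1,X_2$. We set $X_3=-X_1-X_2$ and $X_l=0$ for $l>3$. Our choices will satisfy
$$\|\eta\|_p\le\gamma,\qquad\|X_l\|_p\le\frac{\gamma}{2\sqrt L}. \tag{17}$$
Define
$$b_l=\frac IL+\delta_l\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad P_l=\begin{pmatrix}\eta/\sqrt L&\sqrt L\,X_l\\0&\gamma I\end{pmatrix}O.$$
Then $\|P_l\|_p\le\frac52\sqrt2\,\gamma$, so (15) holds. From now on we work with the odd part, conjugated by $O$. There
$$b_l=\begin{pmatrix}I/L&\delta_lI\\\delta_lI&I/L\end{pmatrix},\qquad Q_l=\begin{pmatrix}\eta^2/L&\eta X_l\\X_l^T\eta&\gamma^2I+LX_l^TX_l\end{pmatrix}. \tag{18}$$

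The sum $Q=\operatorname{diag}(\eta^2,Q_{22})$ is positive definite. Hence the problem is regular, and
$$\tau_{\rm EM}\ge\|Y\|^2. \tag{19}$$
By (17) and a Neumann series, $\|Q_{22}^{-1}\|_p\le2/(L\gamma^2)$.

The matrix $Y$ will depend on a large parameter $R$. In Sections VI-C to VI-E, bounds are in $\|\cdot\|_p$, and constants depend only on $L$ and $\delta$. In particular, they do not depend on $n$ or $R$.

We shall arrange that, in a fixed disk $|w|\le w_0$, the matrix $F(w)$ is singular at exactly one point $w_R>0$, with $w_R\to0$ as $R\to\infty$. By (6), all other eigenvalues of $M$ then have modulus at most $(1+w_0^2)^{-1/2}$. For large $R$ it follows that
$$\tau_\infty=1+1/w_R. \tag{20}$$

### D. Proof of part (a)

Choose $\delta>0$ so small that $\theta h<1$. Put
$$\kappa=\frac{\delta\gamma}{300\sqrt L},\qquad Y=RI+\kappa\Lambda,\qquad B=\kappa B_0,\qquad Z=Y+B.$$
By the Lemma, $R$ is the only eigenvalue of $Z$. For a real matrix $W$ in the ball $\|W\|_p\le100\kappa$, let
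$$X_1=-\frac h\delta W^T,\qquad X_2=\frac h\delta B.$$
Then (17) holds for large $R$. The third subset is what allows $X_1$ and $X_2$ to be chosen independently.

Since $\sum_{l<m}b_mb_l=(1-h)I$, expanding (5) gives $F(0)=Q$ and
$$F'(0)=-hI+Q-\sum_{l<m}(b_mQ_l+Q_mb_l-Q_mQ_l).$$
By (18), the upper left block of $F'(0)$ is
$$-hI+\delta X_1^T\eta-\delta\eta X_2-h\eta\Theta\eta,$$
where $\Theta$ is bounded and depends continuously on $W$.

The coefficients of the polynomial $F$ are bounded. Its lower right block therefore has a bounded inverse in a fixed disk, and its off-diagonal blocks are $O(w)$. In that disk, $F$ is singular exactly when its Schur complement $\Phi=F_{11}-F_{12}F_{22}^{-1}F_{21}$ is singular. In the variable $z=hw$,
$$\Phi(z)=\sum_{r\ge0}z^r\Phi_r,\qquad\Phi_0=\eta^2,\qquad\Phi_1=-(I+W\eta+\eta B+\eta\Theta\eta). \tag{21}$$
Cauchy's estimates give $\|\Phi_r\|_p\le C^r$, uniformly in $W$. Each $\Phi_r$ is real and continuous in $W$.

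Put $V=YZ^{-1}=(I+B\eta)^{-1}$ and $\Omega=Z^{-2}$. Then $V=I+O(1/R)$ and $Z^{-1}=\eta V=O(1/R)$. We seek $W$ such that
$$\sum_{r\ge0}\Phi_rV\Omega^r=0. \tag{22}$$
Multiply (22) on the right by $Z^3$. The first two terms become
$$\eta Z^2=Y+B+\eta BY+\eta B^2,\qquad\Phi_1Y=-(Y+W+\eta BY+\eta\Theta).$$
The terms $Y$ and $\eta BY$, for which we have no uniform bound, cancel. Thus (22) is equivalent to
$$W=B+\eta(B^2-\Theta)+\sum_{r\ge2}\Phi_rVZ^{3-2r}. \tag{23}$$
The right side is continuous in $W$ and has norm at most $50\kappa+O(1/R)$. For large $R$ it maps the ball into itself, so Brouwer's theorem gives a solution.

For this $W$, subtracting (22) from $\Phi(z)V$ yields
$$\Phi(z)V=\Psi(z)(zI-\Omega),$$
$$\Psi(z)=\sum_{r\ge1}\Phi_rV\sum_{s=0}^{r-1}z^s\Omega^{r-1-s}=-I+O(|z|+1/R).$$
The factor $\Psi$ is invertible in a fixed disk when $R$ is large. In that disk, $\Phi(z)$ is singular exactly at $z=R^{-2}$. Equations (19) and (20) now give
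$$\tau_\infty=1+hR^2,\qquad\sqrt{\tau_{\rm EM}}\ge R+\kappa\log(2n).$$
Take $R=\sqrt{(\tau-1)/h}$, which exceeds $\sqrt{\theta\tau}$ for large $\tau$. This proves (14) with $c=\kappa/3$. ∎

### E. Proof of part (b)

Take $\delta=0$, so that the subsets are exactly balanced. Put $a=\gamma/(4\sqrt L)$, $\kappa=a^2/400$ and $B=\kappa B_0$. For $\|W\|_p\le100\kappa$, let
$$Y^2=RI+\kappa\Lambda,\qquad Z=Y^2+B+\frac{a^2}hI,\qquad X_1=aI,\qquad X_2=\frac{W^T}a.$$
For large $R$, (17) holds and $Z^{-1}=O(1/R)$. The only eigenvalue of $Z$ is $R+a^2/h$.

Now $I-wA_l=(1-w/L)(I+w'Q_l)$, where $w'=w/(1-w/L)$. Near zero, $F(w)$ is therefore a nonzero scalar multiple of
$$\frac{(I+w'Q_L)\cdots(I+w'Q_1)-I}{w'}-zI, \tag{24}$$
where
$$z=\frac{(1+w)^{-1}(1-w/L)^{-L}-1}{w'}=hw+O(w^2).$$
We use $z$ as a local coordinate.

By (18), each $Q_l$ is a bounded matrix multiplied on both sides by $\operatorname{diag}(\eta,I)$. Multiply (24) on both sides by $\operatorname{diag}(Y,I)$ and take the Schur complement as before. This gives
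$$\Phi(z)=I-z(Y^2+\Theta)+\sum_{r\ge2}z^r\Phi_r,\qquad\|\Phi_r\|_p\le C^r,$$
where
$$h\Theta=-\sum_{l<m}\Big(X_mX_l^T+\frac{\eta^2}{L^2}\Big)=a^2I+W+\frac{W^TW}{a^2}+O(1/R).$$

We require $Z-Y^2-\Theta+\sum_{r\ge2}\Phi_rZ^{1-r}=0$. This has the form
$$W=hB-W^TW/a^2+O(1/R),$$
with a continuous right side of norm at most $75\kappa+O(1/R)$. Brouwer's theorem again gives a solution. For it,
$$\Phi(z)=I-zZ+z\sum_{r\ge2}\Phi_r(z^{r-1}I-Z^{1-r})=\big(I+O(|z|/R)\big)(I-zZ),$$
because each difference has the right factor $zI-Z^{-1}=-Z^{-1}(I-zZ)$.

Thus the only singular point in a fixed disk is $z=1/(R+a^2/h)$. By (19) and (20), $\tau_\infty=hR+O(1)$ and $\tau_{\rm EM}\ge R+\kappa\log(2n)$. Fixing one large $R$ proves (b). ∎

### F. The largest speedup

**Corollary.** *There are absolute constants $c,C>0$ such that, for all $L\ge3$, $N\ge2$ and $2\le k\le\infty$,*
$$c\log^2\min(N,k)\le\sup\frac{\tau_{\rm EM}}{\tau_k}\le C\log^2\min(N,k).$$
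*The supremum is over regular problems with $N$ voxels and $L$ subsets.*

The upper bound follows from (7) and $\tau_k\ge1$.

For the lower bound, apply Theorem 3(a) with three subsets, $\theta=1$, $\tau=\tau_*$, and
$$N'=\Big\lfloor\frac{\min(N,k)}{12\tau_*\log(4\tau_*)}\Big\rfloor$$
voxels. If $N'<16$, then $\min(N,k)$ is bounded, and it suffices to take a problem in which every bin sees one voxel, for which the ratio is one. Otherwise $\tau_{\rm EM}$ is at least a constant times $\log^2\min(N,k)$, and it remains to bound $\tau_k$ for finite $k$.

The contraction $M$ has size $d=3N'$. On the circle $|\mu|=1-1/(2\tau_*)$,
$$\|(\mu-M)^{-1}\|\le\frac{\|\mu-M\|^{d-1}}{|\det(\mu-M)|}\le(4\tau_*)^d.$$
Cauchy's formula gives $\|M^k\|\le e^{-k/(2\tau_*)}(4\tau_*)^d\le e^{-k/(4\tau_*)}$. Hence $\tau_k\le1+4\tau_*$.

Add isolated voxels to reach $N$. If $L>3$, halve $H$ and give each new subset one bin with zero count and all entries $1/(2(L-3))$. This preserves $D_j=1$ and $\phi_1,\phi_2,\phi_3$, and the new $\phi_l$ vanish. Neither operation changes $\tau_{\rm EM}$ or $\tau_k$. ∎

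## VII. DISCUSSION

Theorem 1 is consistent with the saturation in $L$ reported in [1]. The factor $\theta_L$ is already $1.6$ at $L=4$ and never reaches $2$. A large speedup $s$ requires both the number of voxels and the number of passes to be exponential in $\sqrt s$.

The asymptotic limit does not depend on unusual initial complete data. For $k=\infty$, the proof applies to the restriction of $T$ to the smallest invariant subspace containing $v$, since compression preserves (8) and (11). Complete data computed from one initial image, as in [1], give the linearized state $x=U^Tu$. This is a multiple of $v$ when the image error $u$ is the corresponding slowest mode of EM-ML.

For $k=\infty$, Theorems 1 and 2 also hold when $\hat f$ has zero voxels, provided that the EM-ML Jacobian has spectral radius below one. For a zero voxel $j$, row $j$ of the Jacobian of $\phi_l$ has only a diagonal entry $a_{lj}\ge0$, with $\sum_la_{lj}<1$. The Jacobians are thus simultaneously block triangular, and only their diagonal blocks affect the rates. These blocks satisfy (3) if we set $(Q_l)_{jj}=(1-\sum_ma_{mj})/L$ and $(b_l)_{jj}=a_{lj}+(Q_l)_{jj}$.

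Several ideas come from matrix analysis. Kahan [10] showed that a matrix with real spectrum can have Hermitian and skew-Hermitian parts whose norms differ by a logarithmic factor. Our Lemma is a version of his triangular examples with entrywise control. The determinant estimate in Section IV-C is Carleman's resolvent inequality, and Section IV-D is a Phragmén–Lindelöf argument; see [11] for such methods. Oswald [12] used triangular truncation to show that SOR can lose a logarithmic factor. The parts specific to tomography are the square-root bound (11), which leads to $\log^2N$, and its attainment with a nonnegative system matrix.

Our results are local and do not describe early iterations far from $\hat f$. They do not cover COSEM-MAP or changing subset orders. The examples are synthetic and their constants are small, so they do not predict a gain for clinical scanners. For exactly balanced subsets with consistent data, we have placed the largest speedup between the orders $\log N$ and $\log^2N$ but have not determined it.

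In summary, for regular problems and a fixed cyclic order, the local speedup of COSEM-ML is at most $4/3$ with two subsets. Its largest value is of order $\log^2N$ with three subsets, and further subsets do not change that order.

## APPENDIX

We prove the Lemma. For integers $-n/2<j\le n/2$, let $\omega_j=e^{2\pi ij/n}$, and put
$$J=\operatorname{diag}(\omega_j)\,(I-n^{-1}\mathbf 1\mathbf 1^T).$$
For $|s|<1$, we have $\prod_j(1-s\omega_j)=1-s^n$ and $n^{-1}\sum_j(1-s\omega_j)^{-1}=(1-s^n)^{-1}$. The rank-one determinant formula gives $\det(I-sJ)=1$, so $J$ is nilpotent. The Sherman–Morrison formula gives
$$(I-sJ)^{-1}=\operatorname{diag}\Big(\frac1{1-s\omega_j}\Big)-\frac{s(1-s^n)}n\left[\frac{\omega_j}{(1-s\omega_j)(1-s\omega_{j'})}\right]_{j,j'}. \tag{25}$$

Let $s_0=1-1/n$. The matrix
$$Z_0=\int_0^{s_0}\big((I-sJ)^{-1}-I\big)\frac{ds}s$$
is a polynomial in $J$ without constant term, so it is nilpotent. By (25),
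$$Z_0=\operatorname{diag}\big(-\log(1-s_0\omega_j)\big)+Z_1,$$
where $Z_1$ is the contribution of the rank-one term.

Set $\Lambda_{jj}=\log(2/|1-s_0\omega_j|)$. These entries are nonnegative, and the largest is $\Lambda_{00}=\log(2n)$. Then
$$B_0:=Z_0-\Lambda=\operatorname{diag}\big(-\log2-i\arg(1-s_0\omega_j)\big)+Z_1,$$
and the diagonal term has entries of modulus less than $2$.

To bound $Z_1$, put $m_j=1+|j|$, $p_j=m_j^{-1/2}$ and $t=n(1-s)\in[1,n]$. We have $|1-s\omega_j|\ge1-s$ and $|1-s\omega_j|\ge\frac12|1-\omega_j|\ge2|j|/n$. Hence $n|1-s\omega_j|\ge\max(t,m_j)$, and
$$|(Z_1)_{jj'}|\le\int_1^n\frac{dt}{\max(t,m_j)\max(t,m_{j'})}. \tag{26}$$
Each value of $m_{j'}$ occurs at most twice, so
$$\sum_{j'}\frac{p_{j'}}{\max(t,m_{j'})}\le2\int_0^\infty\frac{x^{-1/2}\,dx}{\max(t,x)}=8t^{-1/2}.$$
Integrating once more gives $\sum_{j'}|(Z_1)_{jj'}|p_{j'}\le32p_j$. The right side of (26) is symmetric, so the same bound holds for the transpose. Thus $\|B_0\|_p\le34$.

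Finally, replace each complex entry $a+ib$ by the real block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ and repeat each weight twice. This preserves nilpotence, keeps $\Lambda$ diagonal, and multiplies the norm by at most $\sqrt2$. Since $34\sqrt2<50$, the Lemma follows. ∎
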